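# On the Necessity of the Nyquist Condition for SISO Lur'e Systems: A Harmonic Distortion Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended *Scaled Relative Graph* (SRG) and the generalized circle criterion certify a Lur'e system only if some constant gain stabilizes its plant. We determine when this Nyquist condition is necessary for a finite $L_2$-gain. Our setting is a strictly proper rational SISO plant in feedback with a continuous, time-invariant, sector-bounded static nonlinearity. If the harmonic distortion of the nonlinearity has infimum zero over all amplitudes, then one constant gain stabilizes every plant that the nonlinearity stabilizes, with no larger $L_2$-gain. In all other cases, which include the ReLU, the condition fails by an arbitrary amount: for every $m\ge1$, the nonlinearity stabilizes a plant that has $2m$ unstable closed-loop poles under every real gain. This plant has order $2m+2$, which is minimal. We also show that the smallest order at which some nonlinearity stabilizes a plant that no gain stabilizes is three.

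## 1 Introduction

The SRG extends Nyquist-type reasoning to nonlinear feedback systems [2]. Krebbekx, Tóth and Das [1] observed that SRG calculus can assign a finite gain to an unstable loop, because the SRG does not count encirclements. Their extended SRG restores the count and yields gain bounds for Lur'e systems with unstable plants. Unstable components can also be treated by the hard SRG [3], which agrees with the extended SRG for SISO plants [5], or by a homotopy of the plant [4].

The results of [1] start from a loop in which the nonlinearity is replaced by a real number $\kappa$, and they require this linear loop to be stable. We say that a plant satisfies the *Nyquist condition* if some real gain stabilizes it. The circle, Popov and Zames–Falb criteria share this requirement, since each certifies a class of nonlinearities that contains constant gains. To know how far the results of [1] can be improved, one must know whether stability itself forces it.

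The known answers are partial. If the nonlinearity is differentiable at zero, the condition follows by linearization. If the Nyquist curve avoids the critical disk, a wrong encirclement count implies instability [6]. Counterexamples to Aizerman's conjecture [7] go in the opposite direction, with stable linear loops and an unstable nonlinear loop. So does the unstable matching of two stable linear systems in [8]. Time-varying gains can stabilize plants that constant gains cannot [9], and static ReLU feedback can have lower cost than linear feedback under an input constraint [10]. We know of no earlier characterization of the static nonlinearities that force the Nyquist condition.

We give one for continuous sector-bounded nonlinearities and strictly proper rational SISO plants. It depends on a single number $\nu(\phi)$, the infimum of the harmonic distortion of $\phi$ over all amplitudes. The contributions are the following.

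- *Necessity* (Section 3): if $\nu(\phi)=0$, finite $L_2$-gain implies the Nyquist condition, and a linear loop bounds the gain from below.
- *Failure* (Section 4): if $\nu(\phi)>0$, then $\phi$ stabilizes plants for which every real gain leaves any prescribed positive even number of unstable poles. Their extended SRGs contain the whole real axis.
- *Minimal order* (Section 5): these plants have the least possible order, and the Nyquist condition first fails at order three.

Section 2 fixes the setting, Section 6 gives examples, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notation and Conventions

The imaginary unit is $j$, the Euclidean norm is $|\cdot|$, the $L_2$-norm is $\|\cdot\|$, and $P_\tau$ truncates a signal to $[0,\tau]$. A *plant* is a nonzero, strictly proper $G\in\mathbb R(s)$. Its *order* is the dimension of a minimal realization $(A,B,C)$.

A *nonlinearity* is a continuous $\phi:\mathbb R\to\mathbb R$ with $k_1\le\phi(x)/x\le k_2$ for all $x\ne0$ and some real $k_1<k_2$. We write $\phi\in[k_1,k_2]$ and $F(x):=\int_0^x\phi$.

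### 2.2 Systems and Stability

The Lur'e system $T=(G^{-1}+\phi)^{-1}$ is
$$\dot x=Ax+B(r-\phi(y)),\qquad y=Cx. \tag{1}$$
For $r\in L_{2\mathrm e}$, solutions exist and extend to $[0,\infty)$. They are unique if $\phi$ is locally Lipschitz. All statements below concern every solution.

We say that $\phi$ *stabilizes* $G$ if, for some $\gamma<\infty$, all solutions with $x(0)=0$ satisfy $\|P_\tau y\|\le\gamma\|P_\tau r\|$ for all $\tau$. The least such $\gamma$ is $\gamma(T)$. The incremental gain $\Gamma(T)$ is defined in the same way from differences of solutions.

The *closed-loop poles* for a gain $k\in\mathbb R$ are the eigenvalues of $A-kBC$. The gain stabilizes $G$ exactly when this matrix is Hurwitz.

### 2.3 The Extended SRG

The extended SRG of [1] is $\operatorname{SRG}'(G)=\operatorname{hco}(\operatorname{Nyq}(G))\cup\mathcal N_G$. The first set is the hyperbolic convex hull of the Nyquist diagram. The second consists of the points off the diagram at which the Nyquist criterion counts an unstable pole. In particular, $-1/k\in\operatorname{SRG}'(G)$ whenever $k\neq0$ does not stabilize $G$.

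The Lur'e theorem in [1, Sec. 4.2] assumes that $\operatorname{SRG}'(G)^{-1}$ is separated from $-\Phi$, where $\Phi$ bounds the SRG of $\phi$ and is star-shaped about a real point $\kappa$. This implies that $\kappa$ stabilizes $G$. The non-incremental version uses the scaled graph $\operatorname{SG}_0(\phi)$ and has the same consequence.

### 2.4 Harmonic Distortion

**Definition 1.** Let $\hat\phi_n(a)$ be the $n$th complex Fourier coefficient of $t\mapsto\phi(a\cos t)$. The *harmonic distortion* at amplitude $a>0$ and its infimum are
$$d_\phi(a):=\frac1a\Big(\sum_{|n|\ge2}|\hat\phi_n(a)|^2\Big)^{1/2},\qquad \nu(\phi):=\inf_{a>0}d_\phi(a).$$

Thus $d_\phi$ measures the harmonics that the describing function method [11] discards. The *rescaling* $\phi(a\,\cdot)/a$, with $a>0$, has the same sector and the same $\nu$ as $\phi$. Dividing a solution of (1) by $a$ gives a solution for the rescaled nonlinearity, so $\gamma(T)$ is unchanged as well.

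## 3 When the Nyquist Condition Is Necessary

We first identify cases in which the requirement in [1] cannot be removed.

**Theorem 2.** *Let $\phi\in[k_1,k_2]$ be a nonlinearity with $\nu(\phi)=0$. There is a $\kappa\in[k_1,k_2]$, depending only on $\phi$, that stabilizes every plant $G$ stabilized by $\phi$. Moreover,*
$$\|G/(1+\kappa G)\|_{H_\infty}\le\gamma(T).$$

*Proof.* Choose $a_i$ with $d_\phi(a_i)\to0$, and let $\phi_i=\phi(a_i\,\cdot)/a_i$. The even function $\phi_i(\cos t)$ is at root-mean-square distance $d_\phi(a_i)$ from some $\alpha_i+\kappa_i\cos t$, with bounded $\alpha_i,\kappa_i$. Along a subsequence, therefore, $\phi_i(x)\to\alpha+\kappa x$ for almost every $x\in[-1,1]$. The sector condition gives $\alpha=0$ and $\kappa\in[k_1,k_2]$.

Let $r$ be a polynomial on $[0,\tau]$, and let $y$ be the response from rest of the loop with gain $\kappa$. Scale $r$ so that $|y|\le1$. Since $y$ is analytic and $y(0)=0$, either $y\equiv0$ or preimages of null sets under $y$ are null. In both cases $\phi_i(y)\to\kappa y$ in $L_2[0,\tau]$ by dominated convergence.

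Now $y$ also solves (1) with nonlinearity $\phi_i$ and input $r+\phi_i(y)-\kappa y$. Taking the limit gives $\|P_\tau y\|\le\gamma(T)\|P_\tau r\|$. Polynomials are dense in $L_2[0,\tau]$, which proves the claim. ∎

For the incremental gain, no condition on $\nu$ is needed. We include the classical linearization argument (cf. [13]) for comparison.

**Proposition 3.** *If $\Gamma(T)<\infty$ and $\phi$ is differentiable at some $x_*$, then $\kappa=\phi'(x_*)$ stabilizes $G$.*

*Proof.* Take a smooth $y_1$ that vanishes near $t=0$ and equals $x_*$ for $t\ge1$. It is a response of (1) to $r_1=G^{-1}y_1+\phi(y_1)$. Let $(r,y)$ be a trajectory of the loop with gain $\kappa$ that is at rest on $[0,1]$. Then $y_1+\lambda y$ is a response of (1) to an input equal to $r_1+\lambda r+o(\lambda)$ in $L_2[0,\tau]$. Letting $\lambda\to0$ gives $\|P_\tau y\|\le\Gamma(T)\|P_\tau r\|$. ∎

## 4 Stability Without the Nyquist Condition

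We now prove the converse of Theorem 2. The plants below have an energy function whose derivative along unforced solutions is $y^2-\dot y^2$. A constant gain leaves modes of frequency below one, and these gain energy. A nonlinearity adds higher harmonics, which reverse the sign of the balance.

The energy function is of Lur'e–Postnikov type, and the estimates use averaging [11]. Dissipating energy by transferring it nonlinearly to other frequencies is also a known principle in vibration absorption [12].

### 4.1 A Family of Plants

Fix $m\ge1$. For $\delta>0$, put $\varepsilon=\delta^3$ and $\omega_i^2=1-i\varepsilon$ for $0\le i<m$. We always assume $m\varepsilon\le\frac12$. Define
$$H_c(s)=s+c+\frac1s-\sum_{i=0}^{m-1}\frac{\varepsilon}{s^2+\omega_i^2},\qquad G_\delta=\frac{\delta}{H_1}. \tag{2}$$
The function $H_c$ has $2m+2$ simple poles, including the one at infinity. Hence $G_\delta$ is a plant of order $2m+2$.

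**Theorem 4.** *For every $m\ge1$ and $\nu_0>0$ there is a $\delta_0>0$ such that the following hold for $0<\delta<\delta_0$.*

*a. For every real gain, $G_\delta$ has exactly $2m$ closed-loop poles in the open right half-plane. In particular, $\mathbb R\subseteq\operatorname{SRG}'(G_\delta)$.*

*b. Every nonlinearity $\phi\in[-1,1]$ with $\nu(\phi)\ge\nu_0$ stabilizes $G_\delta$, and the unforced loop is globally exponentially stable. The gain and decay bounds are uniform in $\phi$.*

The sector $[-1,1]$ is only a normalization. For a sector with center $k_{\mathrm c}$ and radius $k_{\mathrm r}$, apply the theorem to $(\phi(x)-k_{\mathrm c}x)/k_{\mathrm r}$ and take $G^{-1}=k_{\mathrm r}G_\delta^{-1}-k_{\mathrm c}$.

### 4.2 Instability of the Linear Loops

*Proof of Theorem 4.a.* The closed-loop poles for gain $k$ are the zeros of $H_c$, where $c=1+\delta k$. We have $\operatorname{Im}H_c(j\omega)=\omega-1/\omega$, and $\pm j$ are poles of $H_c$. So no zero lies on the imaginary axis. The numerator of $H_c$ is monic of degree $2m+2$, and thus the number of right half-plane zeros does not depend on $c$.

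Let $c\to+\infty$. One zero tends to each of the points $0,\infty,\pm j\omega_i$. The first two zeros are real by symmetry. They are negative, because $H_c>0$ on $(0,\infty)$ for large $c$.

A nonreal zero satisfies
$$0=\frac{\operatorname{Im}H_c(s)}{\operatorname{Im}s}=1-\frac1{|s|^2}+2\varepsilon\operatorname{Re}(s)\sum_i\frac1{|s^2+\omega_i^2|^2},$$
so $\operatorname{Re}s>0$ exactly when $|s|<1$. This holds for the zeros near $\pm j\omega_i$ with $i\ge1$. It also holds for those near $\pm j$, which satisfy $s^2=-1+\varepsilon/c+O(c^{-2})$. The count is therefore $2m$.

The claim about $\operatorname{SRG}'(G_\delta)$ follows from Section 2.3 and $G_\delta(0)=0$. ∎

### 4.3 Stability of the Nonlinear Loop

*Proof of Theorem 4.b.* We construct a function that decreases over a fixed number of periods.

*Step 1: coordinates.* With $u=\phi(y)$ and $v=\sum_iq_i$, a minimal realization of the loop is
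$$\dot y=-y-\xi+v+\delta(r-u),\qquad\dot\xi=y,\qquad\ddot q_i+\omega_i^2q_i=\varepsilon y. \tag{3}$$
Note that $\ddot v+v=\varepsilon b$, where $b:=my+\sum_iiq_i$. Introduce
$$z_i=q_i-j\dot q_i,\qquad g=\frac{v-y}{\delta},\qquad p=-\frac{\xi+\dot v}{\delta},$$
and write $f=(g,p)^\top$ and $X=(z,f)$. This is an invertible linear change of state.

Let $\mathbf 1$ be the all-ones vector and $\Lambda=\operatorname{diag}(0,\dots,m-1)$. Then $\mathbf 1^\top z=v-j\dot v$, $y=v-\delta g$, and
$$\dot z=jz-j\varepsilon(y\mathbf 1+\Lambda\operatorname{Re}z),\qquad
\dot f=A_0f+B_0(u-r)-\delta^2\begin{pmatrix}0\\ b\end{pmatrix}, \tag{4}$$
where $A_0=\begin{pmatrix}-1&-1\\1&0\end{pmatrix}$ and $B_0=\begin{pmatrix}1\\0\end{pmatrix}$.

*Step 2: the energy balance.* Put
$$V=\frac1{2\varepsilon}\sum_i(\dot q_i^2+\omega_i^2q_i^2)-yv+\tfrac12y^2+\xi y+\delta F(y).$$
The first term has derivative $y\dot v$, so (3) gives
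$$\dot V=y^2+\dot y\,(y+\xi+\delta u-v)=y^2-\dot y^2+\delta r\dot y.$$
Using $\ddot v=\varepsilon b-v$ and $y=v-\delta g$, we also have
$$\frac{d}{dt}\big[\dot v(2y-v)\big]=\dot y^2-y^2+\delta^2(g^2-\dot g^2)+\varepsilon b(2y-v).$$
Hence $W:=\delta^{-2}[V+\dot v(2y-v)]$ satisfies
$$\dot W=g^2-\dot g^2+\delta b(2y-v)+\delta^{-1}r\dot y. \tag{5}$$

The first term of $V$ is at least $|z|^2/(4\delta^3)$. The other terms of $\delta^2W$ are together bounded in absolute value by $K_0(|z|^2+\delta^2|f|^2)$, where $K_0$ depends only on $m$. Thus, for small $\delta$,
$$W\ge|z|^2-K_0|f|^2. \tag{6}$$

*Step 3: an observability term.* Let $S=\Lambda+\mathbf 1\mathbf 1^\top$ and $\hat A=-jS-\mathbf 1\mathbf 1^\top$. If $\hat Ae=\lambda e$ with $e\ne0$, then $\operatorname{Re}(\lambda)|e|^2=-|\mathbf 1^\top e|^2$. If this vanished, $e$ would be an eigenvector of $\Lambda$ with $\mathbf 1^\top e=0$, which is impossible. So $\hat A$ is Hurwitz.

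Let $Q\succ0$ solve $\hat A^*Q+Q\hat A=-4I$, and put $K_1=|Q\mathbf 1|^2/4$. Then
$$\operatorname{Re}(-jz^*QSz)\le-|z|^2+K_1|\mathbf 1^\top z|^2\qquad(z\in\mathbb C^m). \tag{7}$$
Define $Z:=z^*Qz/\varepsilon$.

*Step 4: the response to a distorted sinusoid.* Let $y_0=a\cos(t+\theta)$ with $a\ge0$. Let $\bar f=(\bar g,\bar p)^\top$ solve
$$\dot{\bar f}=A_0\bar f+B_0\phi(y_0),\qquad \bar f(0)=f(0).$$
The transfer function from $\phi(y_0)$ to $\bar g$ is $s/(s^2+s+1)$. For the periodic solution of this differential equation, Parseval's identity gives the mean of $\dot{\bar g}^2-\bar g^2$ as
$$\sum_{|n|\ge2}\frac{n^4-n^2}{n^4-n^2+1}|\hat\phi_n(a)|^2\ge\eta a^2,\qquad\eta:=\tfrac{12}{13}\nu_0^2.$$

The periodic solution and its derivative are bounded by an absolute constant times $a$. The transient and its derivative are bounded by an absolute constant times $e^{-t/2}(a+|f(0)|)$. Consequently there is an absolute $K_2$ such that, for every $\ell\in2\pi\mathbb N$,
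$$\int_0^\ell(\bar g^2-\dot{\bar g}^2)\le-\ell\eta a^2+K_2(a^2+|f(0)|^2),\qquad
|\bar f(\ell)|^2\le K_2\big(a^2+e^{-\ell}|f(0)|^2\big). \tag{8}$$

Set $M=\max\{K_0+1,2K_2+2\}$ and $\beta=\eta/(2K_1)$. Fix $\ell\in2\pi\mathbb N$ so large that
$$K_2e^{-\ell}\le\tfrac12,\qquad\beta\ell\ge1,\qquad\ell\eta\ge2(M+1)K_2. \tag{9}$$
These choices depend only on $m$ and $\nu_0$. Define
$$U:=W+M|f|^2+\beta Z.$$
By (6), $|X|^2\le U\le K_\delta|X|^2$. Here and below, $K_\delta$ denotes constants depending only on $m,\nu_0,\delta$.

*Step 5: decrease over one window.* Suppose that $|X(0)|=1$ and $\|P_\ell r\|\le\delta^2$. Implied constants in this step depend only on $m$ and $\nu_0$.

By (4) and Gronwall's inequality, on $[0,\ell]$ we have $X=O(1)$, $\|\dot g\|=O(1)$ and $z=e^{jt}z(0)+O(\delta^3)$. Apply Step 4 with $ae^{j\theta}=\mathbf 1^\top z(0)$. Since $y=v-\delta g$,
$$\sup_{[0,\ell]}|y-y_0|+\int_0^\ell|\dot y-\dot y_0|=O(\delta).$$
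This does not make $\phi(y)$ pointwise close to $\phi(y_0)$ uniformly in $\phi$. However, Lemma 8 in the appendix compares their integrals.

Apply that lemma to $\phi$ in the variation of constants formula for $f$. It gives $f=\bar f+O(\delta^{1/4})$ uniformly on $[0,\ell]$. The function $h=\bar g+\bar p$ and its derivative are $O(1)$, and $\dot g=\phi(y)-h+O(\delta^{1/4})$ in $L_2[0,\ell]$. Expanding the square and applying Lemma 8 to $\phi^2$ and $\phi$ gives
$$\int_0^\ell\dot g^2=\int_0^\ell(\phi(y_0)-h)^2+O(\delta^{1/4})=\int_0^\ell\dot{\bar g}^2+O(\delta^{1/4}).$$
The last two terms of (5) integrate to $O(\delta)$. So, up to $O(\delta^{1/4})$, the inequalities (8) bound $W(\ell)-W(0)$ and $|f(\ell)|^2$.

Next, (4) gives
$$\dot Z=2\operatorname{Re}(-jz^*QS\operatorname{Re}z)+O(\delta).$$
Substitute $z=e^{jt}z(0)+O(\delta^3)$. The term containing $e^{-2jt}$ integrates to zero, and (7) yields
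$$Z(\ell)-Z(0)\le\ell\,(K_1a^2-|z(0)|^2)+O(\delta).$$

Adding the three contributions gives
$$\begin{aligned}U(\ell)-U(0)\le{}&\big[(M+1)K_2-\tfrac12\ell\eta\big]a^2+\big[K_2-\tfrac12M\big]|f(0)|^2\\&-\beta\ell|z(0)|^2+O(\delta^{1/4}).\end{aligned}$$
By (9) and the choice of $M$, this is at most $-1+O(\delta^{1/4})$. Choose $\delta_0$ so that it is at most $-\frac12$.

*Step 6: arbitrary states and inputs.* Every solution satisfies
$$U(\ell)-U(0)\le-\tfrac12|X(0)|^2+K_\delta\|P_\ell r\|^2. \tag{10}$$
If $X(0)\ne0$ and $\|P_\ell r\|\le\delta^2|X(0)|$, this is Step 5 after rescaling the solution and $\phi$ by $|X(0)|$. Otherwise $|X(0)|\le\delta^{-2}\|P_\ell r\|$, and (10) follows from Gronwall's bound
$$\sup_{[0,\ell]}|X|\le K_\delta\big(|X(0)|+\|P_\ell r\|\big). \tag{11}$$

Apply (10) and (11) on consecutive windows. For $r=0$, the values $U(i\ell)$ decrease geometrically, which proves exponential stability. For $X(0)=0$ and $r\in L_2$, summing (10) gives $\sum_i|X(i\ell)|^2\le K_\delta\|r\|^2$, and then (11) gives $\|y\|\le K_\delta\|r\|$. The truncated bound follows by replacing $r$ with $P_\tau r$ and continuing the solution. ∎

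### 4.4 A Harmonic Distortion Criterion

Theorems 2 and 4, with the normalization in Section 4.1, cover every nonlinearity.

**Corollary 5.** *For a continuous sector-bounded $\phi$, the following are equivalent.*

1. *$\nu(\phi)=0$.*
2. *Every plant stabilized by $\phi$ satisfies the Nyquist condition.*
3. *There is an $N<\infty$ such that every plant stabilized by $\phi$ has a real gain leaving at most $N$ poles in the open right half-plane.*

This limits every refinement of [1] that describes $\phi$ only through a bound on its scaled graph. A rectangular input pulse shows that $\phi(1)\in\operatorname{SG}_0(\phi)\subseteq\operatorname{SRG}(\phi)$. A test valid for all operators obeying such a bound therefore also certifies the constant gain $\phi(1)$. No such test can certify a loop from Theorem 4, even if it uses the exact scaled graph.

## 5 The Minimal Order

### 5.1 A Lower Bound

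Each linear loop in Theorem 4 has two stable poles. The next result shows that they cannot be dispensed with. Its last step is a Popov-type argument in the spirit of [6].

**Theorem 6.** *If a nonlinearity stabilizes a plant of order $n$, then some real gain places at least $\min\{n,2\}$ closed-loop poles in the open left half-plane.*

*Proof.* We first show that unforced solutions satisfy
$$\sup_{t\ge0}|x(t)|\le K|x(0)|,\qquad x(t)\to0. \tag{12}$$
By controllability and the sector bound, any $x_0$ can be reached from rest in unit time by an input $r$ of norm $O(|x_0|)$. Along any unforced continuation, $y$ and $\phi(y)$ thus have $L_2$-norm $O(|x_0|)$. Choose $L$ with $A-LC$ Hurwitz. Then (12) follows from $\dot x=(A-LC)x+Ly-B\phi(y)$.

Next, $G$ is not an even function. Otherwise $G=N/D$ with coprime even polynomials $N,D$. In controllable canonical form, the unforced loop reads $D(\frac d{dt})\zeta=-\phi(N(\frac d{dt})\zeta)$, with state $(\zeta,\dots,\zeta^{(n-1)})$. Time reversal preserves this equation and the norm of the state. By (12), every solution would obey $|x(0)|\le K|x(t)|\to0$, which is absurd.

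It follows that only finitely many gains produce a pole on the imaginary axis. For $|\eta|\gamma(T)<1$, the nonlinearity $\phi(x)+\eta x$ also stabilizes $G$, by absorbing $\eta y$ into $r$. Choose such an $\eta$ for which $\kappa=2F(1)+\eta$ produces no imaginary pole. Replace $G$ by $G/(1+\kappa G)$ and $\phi$ by $\phi(x)+(\eta-\kappa)x$. This only shifts the real gains. We may therefore assume that $A$ has no imaginary eigenvalue and that $F(1)=0$.

Suppose that every gain leaves at most one pole in the open left half-plane. Nonreal poles come in pairs, so $G$ has no pole and no nonzero real value in the open second quadrant. By the open mapping theorem, it has no zero there either. Hence $\operatorname{Im}G$ has constant sign in that quadrant. For some $\sigma\in\{\pm1\}$, we obtain $\sigma\operatorname{Re}(j\omega G(j\omega))\ge0$ for all real $\omega$.

For controllable $(A,B)$ with no imaginary eigenvalue of $A$, the Kalman–Yakubovich–Popov lemma [14] states that this inequality is equivalent to the existence of a real symmetric $\Pi$ with
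$$x^\top\Pi(Ax+Be)\le\sigma e\,C(Ax+Be)\qquad\text{for all }x,e. \tag{13}$$
Thus $x^\top\Pi x+2\sigma F(Cx)$ is nonincreasing along unforced solutions, and it is nonnegative by (12). Since $F(1)=0$, we have $x^\top\Pi x\ge0$ whenever $Cx=1$. Homogeneity and continuity give $\Pi\succeq0$.

Let $x$ lie in the unstable subspace of $A$. Then $e^{At}x\to0$ as $t\to-\infty$, so (13) with zero input gives $x^\top\Pi x\le0$. Hence $\Pi x=0$, and (13) for small $e$ of either sign gives $CAx=0$. As $A$ maps the unstable subspace onto itself, observability forces this subspace to be zero.

So $A$ is Hurwitz. By our supposition $n=1$, and the claim holds in this case too. ∎

In particular, the order $2m+2$ in Theorem 4 is minimal. Also, the Nyquist condition is necessary for every nonlinearity when $n\le2$.

### 5.2 A Third-Order Plant

Order four suffices for every $\phi$ with $\nu(\phi)>0$. For a specially chosen $\phi$, order three suffices.

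**Proposition 7.** *Let $\varrho$ be smooth, positive and $1$-periodic, with mean $1$ and mean square $3$. For all sufficiently small $\mu>0$, the Lipschitz nonlinearity $\phi(x)=x\varrho(\mu^{-2}\log|x|)$, with $\phi(0)=0$, stabilizes*
$$G(s)=\frac{1+\mu^2s^2}{s^2(1+\mu s)},$$
*while no real gain does.*

*Proof.* The characteristic polynomial $\mu s^3+(1+k\mu^2)s^2+k$ has no linear term, so it is never Hurwitz.

With $u=\phi(y)$, the unforced nonlinear loop is
$$\dot y=p-\mu(u-2w),\qquad\dot p=-u,\qquad\mu\dot w=u-w.$$
For fixed $\mu$, the function $U=\frac12p^2+F(y)+\mu^2w^2$ is comparable to the squared norm of the state. It satisfies
$$\dot U=-\mu(u^2-4uw+2w^2).$$
Rescaling $\phi$ only shifts $\varrho$. Exponential stability therefore follows if, for small $\mu$ and all shifts of $\varrho$,
$$J:=\int_0^{2\pi}(u^2-4uw+2w^2)\ge\tfrac12\quad\text{whenever}\quad y(0)^2+p(0)^2+\mu w(0)^2=1.$$
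Lemma 9 then gives the finite gain.

Suppose that the inequality fails along a sequence $\mu\to0$. Write $w=w(0)e^{-t/\mu}+\tilde w$, so that $|\tilde w(t)|\le\sup_{[0,t]}|u|$. By Gronwall's inequality, $y,p,u,\tilde w$ are bounded, and $\dot y=p+O(\sqrt\mu)$. Along a subsequence, $(y,p)\to(y_0,p_0)$ uniformly, with
$$\dot y_0=p_0,\qquad(\min\varrho)|y_0|\le|\dot p_0|\le(\max\varrho)|y_0|\quad\text{a.e.}$$
We claim that
$$u\rightharpoonup y_0,\qquad u^2\rightharpoonup3y_0^2,\qquad\tilde w\to y_0\quad\text{in }L_2[0,2\pi]. \tag{14}$$
This is clear if $(y_0,p_0)\equiv0$. Otherwise $(y_0,p_0)$ never vanishes. Since $\dot p_0=0$ almost everywhere on $\{p_0=0\}$, that set is null. By boundedness, it suffices to prove (14) on compact intervals where $p_0\ne0$.

Let $\psi(x)$ be $\phi(x)-x$ or $\phi(x)^2-3x^2$. Integration by parts shows that $\Psi(x)=\int_0^x\psi$ is $O(\mu^2)$ on bounded sets. On the intervals in question,
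$$\psi(y)=\frac d{dt}\frac{\Psi(y)}p+O(\sqrt\mu).$$
This gives both weak limits. The filter $1/(1+\mu s)$ maps the derivative of an $O(\mu^2)$ function to an $O(\mu)$ function, which gives the third limit.

By (14), $\dot p_0=-y_0$, so $y_0$ is a sinusoid. The transient $w(0)e^{-t/\mu}$ has $L_1$-norm $O(\sqrt\mu)$, so its cross terms in $J$ vanish in the limit. Hence
$$J=(3-4+2)\int_0^{2\pi}y_0^2+\mu w(0)^2+o(1)=\pi\big(y(0)^2+p(0)^2\big)+\mu w(0)^2+o(1).$$
This is at least $1+o(1)$, a contradiction. ∎

## 6 Examples

### 6.1 Nonlinearities That Force the Nyquist Condition

We have $\nu(\phi)=0$ if $\phi$ is differentiable at zero, or if $\phi(x)/x$ has a limit as $|x|\to\infty$. This covers the sine, the saturation and the other sector-bounded nonlinearities in [1, Sec. 5]. For Lur'e systems with these nonlinearities, the requirement of a stabilizing gain costs nothing.

### 6.2 The Absolute Value and the ReLU

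For $\phi(x)=|x|$, the distortion does not depend on the amplitude, and $\nu^2=\frac12-\frac4{\pi^2}>0$. The ReLU $\max\{x,0\}$ has half this distortion. By Theorem 4 with $m=1$, both stabilize
$$G_\delta(s)=\frac{\delta s(s^2+1)}{(s^2+1)(s^2+s+1)-\delta^3s}$$
for all sufficiently small $\delta$.

The failure of all linear gains can be checked directly. With $c=1+\delta k$, the characteristic polynomial is
$$s^4+cs^3+2s^2+(c-\delta^3)s+1.$$
Its third Hurwitz determinant equals $-\delta^6$ for every $k$.

The zeros of $G_\delta$ on the imaginary axis are not essential. By Lemma 9, the same nonlinearities stabilize $G_\delta(s-\alpha)$ for small $\alpha>0$. For that plant, every real gain leaves at least two poles with real part greater than $\alpha$.

### 6.3 An Odd Monotone Nonlinearity

The function $\phi(x)=x(2+\sin\log|x|)$ is odd, increasing and Lipschitz. Its distortion is positive, continuous and periodic in $\log a$, so $\nu(\phi)>0$. Oddness and slope restrictions therefore do not restore the Nyquist condition. By Proposition 3, the resulting loops have $\gamma(T)<\infty$ and $\Gamma(T)=\infty$.

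## 7 Conclusion

For continuous sector-bounded nonlinearities and strictly proper rational SISO plants, the stabilizing gain required by the extended SRG is necessary for finite $L_2$-gain exactly when $\nu(\phi)=0$. Every other such nonlinearity stabilizes plants with arbitrarily many unstable poles under all real gains.

The least order of a stabilized plant with at least $N$ closed right half-plane poles under every gain is $N+2$, for $N=1$ and for every even $N\ge2$. For odd $N\ge3$, our results show only that it is $N+2$ or $N+3$. We have not computed numerical thresholds for $\delta$ and $\mu$.

## Appendix A: Integrals Along Nearly Sinusoidal Signals

**Lemma 8.** *Fix $\ell,L>0$ and let $0<\delta\le1$. Let $y_0=a\cos(t+\theta)$ with $0\le a\le L$, and let $y$ be absolutely continuous on $[0,\ell]$ with*
$$\sup|y-y_0|+\int_0^\ell|\dot y-\dot y_0|\le L\delta.$$
*Let $\psi$ be continuous with $|\psi(x)|\le|x|+x^2$, and let $h$ be Lipschitz with $|h|,|\dot h|\le L$. Then, for $0\le\tau\le\ell$,*
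$$\int_0^\tau h\,\big(\psi(y)-\psi(y_0)\big)=O(\delta^{1/4}),$$
*with a constant depending only on $\ell$ and $L$.*

*Proof.* Put $\lambda=\delta^{1/4}$. If $a\le\lambda$, the integrand is $O(\lambda)$. Otherwise let $\sigma=\sin(t+\theta)$ and write
$$h=\frac{h\lambda^2}{\sigma^2+\lambda^2}+\chi\dot y_0,\qquad\chi:=-\frac{h\sigma}{a(\sigma^2+\lambda^2)}.$$
The first term has $L_1$-norm $O(\lambda)$, and $|\chi|+|\dot\chi|=O(\lambda^{-3})$. If $\Psi'=\psi$, then
$$\chi\dot y_0\big(\psi(y)-\psi(y_0)\big)=\chi\frac d{dt}\big(\Psi(y)-\Psi(y_0)\big)+\chi\psi(y)(\dot y_0-\dot y).$$
Since $\Psi(y)-\Psi(y_0)=O(\delta)$, integration by parts bounds the integral of the right side by $O(\delta\lambda^{-3})=O(\lambda)$. ∎

## Appendix B: Exponential Stability and Finite Gain

The following fact is standard.

**Lemma 9.** *Let $\phi$ be globally Lipschitz, and let (1) with $r=0$ be globally exponentially stable. Then (1) has finite gain, also after a sufficiently small perturbation of $A$.*

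*Proof.* Choose $\ell$ such that unforced solutions obey $|x(\ell)|\le\frac14|x(0)|$. Compare a forced solution of the perturbed system with the unforced solution from the same state. For small perturbations, Gronwall's inequality gives $|x(\ell)|\le\frac12|x(0)|+K\|P_\ell r\|$, as well as a bound of the form (11). Summing squares over consecutive windows proves the claim. ∎

## References

[1] J. P. J. Krebbekx, R. Tóth, A. Das. On the Nyquist criterion and the scaled relative graph for SISO systems: A generalized circle criterion. arXiv:2507.15564.

[2] T. Chaffey, F. Forni, R. Sepulchre. Graphical nonlinear system analysis. *IEEE Trans. Automat. Control* 68, 2023.

[3] C. Chen, S. Z. Khong, R. Sepulchre. Soft and hard scaled relative graphs for nonlinear feedback stability. arXiv:2504.14407.

[4] C. Chen, S. Z. Khong, R. Sepulchre. Scaled relative graph separation for unbounded nonlinear systems. arXiv:2611.29657.

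[5] J. P. J. Krebbekx, E. Baron-Prada, R. Tóth, A. Das. Computing the hard scaled relative graph of LTI systems. arXiv:2511.17297.

[6] R. W. Brockett, H. B. Lee. Frequency-domain instability criteria for time-varying and nonlinear systems. *Proc. IEEE* 55, 1967.

[7] R. E. Fitts. Two counterexamples to Aizerman's conjecture. *IEEE Trans. Automat. Control* 11, 1966.

[8] V. Carmona, E. Freire, E. Ponce, F. Torres. The continuous matching of two stable linear systems can be unstable. *Discrete Contin. Dyn. Syst.* 16, 2006.

[9] L. Moreau, D. Aeyels. Periodic output feedback stabilization of single-input single-output continuous-time systems with odd relative degree. *Systems Control Lett.* 51, 2004.

[10] G. C. Calafiore, L. El Ghaoui. Implicit neural networks as static controllers: Certificates and performance separation. arXiv:2607.11122.

[11] N. Krylov, N. Bogoliubov. *Introduction to Non-Linear Mechanics*. Princeton University Press, 1947.

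[12] A. F. Vakakis et al. *Nonlinear Targeted Energy Transfer in Mechanical and Structural Systems*. Springer, 2008.

[13] J. C. Willems. *The Analysis of Feedback Systems*. MIT Press, 1971.

[14] A. Rantzer. On the Kalman–Yakubovich–Popov lemma. *Systems Control Lett.* 28, 1996.
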